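# Learning Which Plants to Simulate: Near-Optimal Probabilistically Robust Controller Tuning from Pass/Fail Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** From $n$ candidate controllers ranked by nominal performance, we seek the best one whose probability of failure is at most $\varepsilon$, allowing a fixed multiplicative tolerance in $\varepsilon$. Monte Carlo validation can take order $n/\varepsilon$ simulations. We give a sequential algorithm which reuses sampled plants and learns which of them expose poor controllers. It needs no convexity or copula assumption. Up to logarithmic factors, it uses at most $K+1/\varepsilon$ simulations, where $K$ is an index of the dependence between the candidates' failures and is unknown to the algorithm. We prove a lower bound, matching up to logarithmic factors, for algorithms that see only pass/fail outcomes. It applies to every set of candidates that are infeasible by a constant factor, in the worst case over variants in which candidates are dropped, reordered or partly repaired. If the candidates' performances have a Gaussian copula with correlations at least $\rho$, and $n\ge1/\varepsilon$, the cost is at most $n\varepsilon^{-(1-\rho)-o(1)}$ up to logarithmic factors. No algorithm that is valid for all problems can improve this exponent, even if it observes the performance values.

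*Key words:* Randomised algorithms; Robust control; Chance constraints; Ordinal optimisation; Copulas.

## 1 Introduction

Randomised algorithms (RA) make robust design possible when performance can only be evaluated by simulation [2]. The basic procedure draws $n$ controllers and $m$ plants, and simulates every pair [3]. To certify a failure probability $\varepsilon$, one takes $m$ of order $1/\varepsilon$, up to logarithmic factors. Much of the theory concerns the number of plants, notably the scenario approach [4], sample approximation [5] and sequential validation [6]. For a black-box system, however, the effort lies in the number of pairs simulated, which can be as large as the product $n/\varepsilon$. Evaluating all pairs remains current practice [7].

Ordinal optimisation (OO) suggests that correlation should reduce this effort [8, 9]. Chin, Manzie, Shames, Nešić and Rowe [1] developed this idea for controller tuning. They select the candidate with the best nominal performance, and certify it through the copula of nominal and perturbed performance. Their guarantee covers failure probabilities above a number $\nu$, which bounds the departure of that copula from a Gaussian one and in practice has to be assumed. This leaves a basic question: how many simulations can dependence save, if the guarantee may not rest on any model of the dependence?

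Our answer uses a copula transposed from that of [1]: the copula of different controllers on a common random plant. Plants that defeated earlier candidates are likely to defeat later ones, and trying them first affects only the running time. Our algorithm keeps a weight for each sampled plant. Whenever a plant ends a search for a failure, the length of that search is added to its weight.

We measure the dependence by a *stress index* $K$, defined through the best importance sampling distribution for the candidates that must be rejected. The main results are as follows, with logarithmic factors omitted.

- The algorithm is valid for every problem, and uses at most $K+1/\varepsilon$ simulations (Theorem 1).
- Take any set of candidates that are infeasible by a constant factor. Every valid algorithm that sees only pass/fail outcomes needs $K+1/\varepsilon$ simulations on some variant of this set, even if it was designed for the set. A variant drops and reorders candidates, removes at most a fixed fraction of each one's failures, and ends with one feasible candidate (Theorem 2).
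- Under a Gaussian copula with correlations at least $\rho$, and for $n\ge1/\varepsilon$, the optimal worst-case cost per candidate is $\varepsilon^{-(1-\rho)+o(1)}$ (Theorem 3).
- If performance is quasi-convex in a fixed number of Gaussian plant features, the cost is at most the sum $n+1/\varepsilon$, however the controller enters (Theorem 4).
- For a performance function with star number $\mathfrak s\ge2$, the optimal pass/fail cost, in the worst case over plant distributions and candidates, is $\min\{\mathfrak s,n,1/\varepsilon\}(n+1/\varepsilon)$ (Theorem 5).

Earlier reductions of the cost of small $\varepsilon$ use known structure in the constraints and the distribution [10, 11], or reuse samples across nested uncertainty sets [12]. Selection procedures for probability constraints and rare events appear in [13, 14]. We are not aware of an earlier characterisation of the black-box cost by the dependence between failures.

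The closest algorithmic work lies outside control. Trying past refutations first is the history heuristic of game search [15]. Reweighting violated constraints is due to Clarkson [16], and has been applied to set cover with queries [17]. Ordering tests so as to find a failure quickly is the min-sum set cover problem [18], whose certification version for a given distribution is treated in [19]. Gergatsouli and Tzamos [20] learn such orderings from bandit feedback, with a constant competitive ratio. In our notation, the additive term in their bound is at least of order $mn^{2/3}$ on every instance, so it cannot yield a cost near $n+m$. We accept logarithmic factors in exchange for a learning cost that adapts to the instance and is matched by the lower bound.

Section 2 formulates the problem and defines the stress index. Section 3 transfers the index to a finite sample of plants. Section 4 analyses the algorithm, and Section 5 proves the lower bound. Section 6 treats the three classes of examples.

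## 2 Preliminaries

### 2.1 Notation

We write $H_m=\sum_{j\le m}1/j$, and $\overline\Phi=1-\Phi$ for the standard Gaussian tail. The indicator of $F$ is $\mathbb I_F$. The letters $C$ and $c$ denote positive constants depending only on the fixed parameters $\lambda,\sigma,\tau$ introduced below. With $n,\varepsilon,\eta$ as in Problem 1, put
$$L=\log\frac{en}{\varepsilon\eta}.$$
If $Y$ is a sum of independent $[0,1]$-valued variables and $\mathbb E[Y]=\mu$, the Chernoff bounds give
$$\Pr(Y\ge y)\le e^{-(y-\mu)^2/(2y)}\quad(y\ge\mu),\qquad \Pr(Y\le(1-\delta)\mu)\le e^{-\delta^2\mu/2}\quad(0<\delta<1).\tag{1}$$

### 2.2 Problem Setup

As in [1], let $J(\psi,\theta)$ be a measurable performance function of a plant $\psi\sim\mathcal P_\psi$ and a controller $\theta$. Let $J^*$ be a threshold and $\overline J(\theta)$ a nominal performance. A plant *defeats* $\theta$ if $J(\psi,\theta)>J^*$, and $V(\theta)$ denotes the probability of this failure.

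Candidates $\theta_1,\dots,\theta_n$ are listed in non-decreasing order of $\overline J$. Sorting takes $n$ nominal evaluations, which we do not count. We treat the list as fixed, conditioning on it if it is random. Let $F_i$ be the set of plants that defeat $\theta_i$, and let $V_i=V(\theta_i)$. Fix a tolerance $\lambda\in(0,1)$, which may be arbitrarily close to one.

**Problem 1.** Given $\varepsilon,\eta\in(0,1)$, output an index $i^*\le n$, or $i^*=\infty$ for "none". The output is *correct* if

1. $V_{i^*}\le\varepsilon$ whenever $i^*\le n$; and
2. $V_i>\lambda\varepsilon$ for every candidate $i<i^*$.

An algorithm is *valid* if it is correct with probability at least $1-\eta$, for every $J$, every $\mathcal P_\psi$ and every list.

### 2.3 Relation to Chance-Constrained Programming

Problem 1 is a goal-softened form of the program
$$\min_\theta\ \overline J(\theta)\quad\text{subject to}\quad V(\theta)\le\varepsilon .$$
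Suppose the candidates are drawn i.i.d. from a distribution $\mathcal P_\theta$, and $z$ satisfies $\Pr_\theta(V(\theta)\le\lambda\varepsilon,\ \overline J(\theta)\le z)\ge\alpha$. Then a valid algorithm returns a feasible point with objective at most $z$, with probability at least $1-\eta-(1-\alpha)^n$. The one-level probability specification of [1] is recovered in Section 4.1.

### 2.4 Standing Assumptions

**Assumption 1.** Plants $\psi_1,\psi_2,\dots$ can be drawn i.i.d. from $\mathcal P_\psi$, independently of the list. Each can be stored and simulated with several controllers.

**Assumption 2.** An algorithm accesses the problem only through *simulations*: it names a pair $(i,j)$ and learns whether $\psi_j\in F_i$.

Outcomes are cached, and $N$ denotes the number of distinct pairs simulated. Assumption 2 restricts only the scope of the lower bounds. We relax it in Theorem 3(b).

### 2.5 Dependence Modelling

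A *stress density* is a function $g\ge0$ of the plant with $\mathbb E[g]=1$. A plant drawn from $g\,d\mathcal P_\psi$ defeats $\theta_i$ with probability $\mathbb E[g\mathbb I_{F_i}]$. Feasible controllers also fail occasionally, so a useful $g$ must not rely on a small part of $F_i$. The next definition imposes this, in the manner of the knapsack cover inequalities used in [21].

**Definition 1 (Hit rate).** Let $\sigma\in[0,1)$. A *$\sigma$-remainder* of candidate $i$ is a function $f$ with $0\le f\le\mathbb I_{F_i}$ and $\mathbb E[f]\ge(1-\sigma)V_i$. The *hit rate* $h_i(g)$ is the infimum of $\mathbb E[gf]$ over these $f$.

**Definition 2 (Stress index).** For a set $I$ of candidates with all $V_i>0$, let
$$K_\sigma(I)=\inf_g\left\{\sum_{i\in I}\frac1{h_i(g)}+\max_{i\in I}\frac1{V_i\,h_i(g)}\right\},\tag{2}$$
with $K_\sigma(\emptyset)=0$. Let $S$ and $D$ be the infima of the sum and of the maximum, taken separately.

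The sum represents the cost of screening the candidates once $g$ is available. The maximum will account for the cost of discovering suitable plants.

**Lemma 1 (Properties of the stress index).**

(a) $K_\sigma(I)$ is non-decreasing in $I$ and $\sigma$. In computing $K_\sigma(I)$, $S$ and $D$, we may restrict $g$ and the remainders to functions of the *failure pattern* $(\mathbb I_{F_i})_{i\in I}$.

(b) $K_\sigma(I)\le2(S+D)$.

(c) $K_\sigma(I)\le\frac4{1-\sigma}\sum_{i\in I}1/V_i$.

(d) If $V_i>\lambda\varepsilon$ and $h_i(g)\ge1/\kappa$ for all $i\in I$, then $K_\sigma(I)\le\kappa\,(|I|+1/(\lambda\varepsilon))$.

**Proof.** Monotonicity and (d) are immediate. Let a bar denote conditional expectation given the failure pattern. If $f$ is a remainder then so is $\bar f$, and $\mathbb E[\bar gf]=\mathbb E[\bar g\bar f]=\mathbb E[g\bar f]$. Hence $h_i(\bar g)\ge h_i(g)$, and (a) follows.

For (b), use $h_i((g+g')/2)\ge\max\{h_i(g),h_i(g')\}/2$.

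For (c), put $T=\sum_{i\in I}1/V_i$. The density $g=1$ gives $S\le T/(1-\sigma)$. The density $g=T^{-1}\sum_i\mathbb I_{F_i}/V_i^2$ gives $h_i(g)\ge(1-\sigma)/(TV_i)$, so $D\le T/(1-\sigma)$. Now apply (b). ∎

By (a), the index is determined by the $V_i$ and a copula of $(J(\psi,\theta_i))_{i\in I}$.

## 3 Bounds for a Shared Sample of Plants

Fix $\sigma\in(\lambda,1)$, and set
$$b=\left(\frac\lambda\sigma\right)^{1/4},\quad\delta=1-b,\quad\beta=\frac{\eta}{6n^2},\quad r=\left\lceil\frac8{\delta^2}\log\frac1\beta\right\rceil,\quad m=\left\lceil\frac r{b^3\sigma\varepsilon}\right\rceil.\tag{3}$$
Note that $\delta r\ge2$ and $b\varepsilon m\ge r$. We call $\psi_1,\dots,\psi_m$ the *pool*, and let $Y_i$ be the number of pool plants in $F_i$.

**Lemma 2 (Failure counts).** For each $i$, each of the following statements fails with probability at most $\beta$.

(a) If $V_i>\varepsilon$, then $Y_i>b\varepsilon m$.

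(b) If $V_i\le\lambda\varepsilon$, then $Y_i<r$.

(c) If $V_i\le b^2\varepsilon$, then $Y_i\le b\varepsilon m$.

**Proof.** Apply (1). In (a), the mean exceeds $\varepsilon m\ge r$, which gives the bound $e^{-\delta^2r/2}$. In (b), the mean is at most $\lambda\varepsilon m\le br+1\le(1-\delta/2)r$, which gives $e^{-\delta^2r/8}$. In (c), take $y=b\varepsilon m\ge r$. The mean is at most $by$, which gives $e^{-\delta^2r/2}$. ∎

The next lemma represents a stress density on the pool. A candidate with a large $V_i$ is served by a short initial segment, so one set of numbers covers all sizes of $V_i$. These numbers appear only in the analysis.

**Lemma 3 (Transfer of a stress density).** Fix a stress density $g$, and put
$$x_j=\min\left\{\frac{g(\psi_j)}j,\frac1r\right\},\qquad M_i=\left\lceil\frac r{b\sigma V_i}\right\rceil .$$

(a) With probability at least $1-\beta$, we have $\sum_{j\le m}x_j\le2H_m$.

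(b) Let $V_i>b^2\varepsilon$ and $h_i(g)>0$. Then $M_i\le m$, and with probability at least $1-\beta$,
$$\sum_{j\le M_i,\ \psi_j\in F_i,\ j\notin\mathcal E}x_j\ \ge\ b\,h_i(g)\qquad\text{for every set }\mathcal E\text{ with }|\mathcal E|<r.\tag{4}$$

**Proof.** The variables $rx_j$ are independent and lie in $[0,1]$, and their sum has mean at most $rH_m$. By (1), part (a) fails with probability at most $e^{-r/4}\le\beta$.

For (b), the bound $M_i\le m$ follows from (3). Write $s=\sigma V_i$, $h=h_i(g)$ and $M=M_i$. Choose $t\ge0$ such that
$$\Pr(\psi\in F_i,\ g>t)\le s\le\Pr(\psi\in F_i,\ g\ge t).$$
There is a remainder $f$ with $\mathbb E[f]=V_i-s$ which equals one on $F_i\cap\{g<t\}$ and zero on $\{g>t\}$. Therefore
$$\mathbb E[\mathbb I_{F_i}\min\{g,t\}]=\mathbb E[gf]+st\ge h+st.\tag{5}$$
Since $h\le\mathbb E[gf]\le t$, we have $t>0$. The left side of (5) is at most one, so $t/M\le1/(sM)\le1/r$. It follows that
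$$x_j\ge\min\{g(\psi_j),t\}/M\qquad(j\le M).\tag{6}$$

Let $Y=\sum_{j\le M}\mathbb I_{F_i}(\psi_j)\min\{g(\psi_j),t\}/t$. By (5), its mean is at least $M(s+h/t)\ge r$. So by (1), with probability at least $1-\beta$,
$$Y\ge bM(s+h/t)\ge r+bMh/t.$$
Deleting fewer than $r$ terms leaves at least $bMh/t$. Multiplying by $t/M$ and using (6) gives (4). ∎

## 4 Sequential Learning Algorithm

Algorithm 1 takes the candidates in nominal order. It rejects a candidate after finding $r$ distinct pool plants that defeat it. It accepts through an occasional *audit* on the whole pool. The counter $a$ records the length of the current search for a new failure.

---

**Algorithm 1** Sequential learning of stress plants

**Require:** the list, $\varepsilon$, and $b,r,m$ from (3)

1. Draw $\psi_1,\dots,\psi_m$. Set $w_j\gets1$ for all $j$, and $i\gets1$.
2. Set $\mathcal E\gets\emptyset$ and $a\gets0$.
3. Set $a\gets a+1$, and draw $j\in\{1,\dots,m\}$ with probability
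$$p_j=\frac1{2jH_m}+\frac{w_j}{2\sum_lw_l}.$$
4. Simulate $(i,j)$. If $\psi_j\in F_i$ and $j\notin\mathcal E$, then add $j$ to $\mathcal E$, set $w_j\gets w_j+a$, and set $a\gets0$.
5. With probability $1/m$, audit: compute $Y_i$, and return $i$ if $Y_i\le b\varepsilon m$.
6. If $|\mathcal E|<r$, go to line 3.
7. If $i=n$, return $\infty$. Otherwise set $i\gets i+1$ and go to line 2.

---

A *step* is one execution of lines 3 to 5. The algorithm stops almost surely, because $p_j\ge1/(2mH_m)$ and every candidate has $Y_i\ge r$ or $Y_i\le b\varepsilon m$. Caching ensures $N\le nm$.

The analysis uses the potential $\sum_jx_j\log_2w_j$. A step late in a long search raises this potential appreciably in expectation. The potential grows only logarithmically with time, so such steps cannot be too frequent.

**Lemma 4 (Bound on search time).** Fix a pool, a stress density $g$ and a set $I_1$ of candidates. Suppose that $\sum_jx_j\le2H_m$, and that each $i\in I_1$ satisfies $h_i:=h_i(g)>0$, $M_i\le m$ and (4). Put
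$$\Gamma=2H_m\log_2(1+nm)+\log\frac1\beta,\qquad A=16\Gamma r\sum_{i\in I_1}\frac1{bh_i}+4\Gamma H_m\max_{i\in I_1}\frac{M_i}{bh_i}.$$
Let $B$ be an integer with $m\le B\le nm$. With probability at least $1-\beta$, at most $A+B/2$ of the first $B$ steps concern candidates in $I_1$.

**Proof.** We may assume that $I_1$ is non-empty. If step $u$ adds $j$ to $\mathcal E$, let $\xi_u=x_j\min\{1,a/w_j\}$, with $a$ and $w_j$ taken just before the update. Otherwise, and after the algorithm has stopped, let $\xi_u=0$. Let $\bar\xi_u$ be the conditional mean of $\xi_u$ given the earlier steps.

Each step is counted in at most one weight increment. Throughout the first $B$ steps we therefore have $w_j\le1+B$ and $\sum_lw_l\le m+B\le2B$. Since $\min\{1,z\}\le\log_2(1+z)$ for $z\ge0$, telescoping gives
$$\sum_{u\le B}\xi_u\le\sum_jx_j\log_2(1+B)\le2H_m\log_2(1+nm).$$
On $[0,1]$ we have $e^{-z}\le1-z/2$, so the conditional mean of $e^{-\xi_u}$ is at most $e^{-\bar\xi_u/2}$. Thus $\mathbb E[\exp\sum_{u\le B}(\bar\xi_u/2-\xi_u)]\le1$. By Markov's inequality, with probability at least $1-\beta$,
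$$\sum_{u\le B}\bar\xi_u\le2\Gamma.\tag{7}$$

Now consider a step $u\le B$ on a candidate $i\in I_1$. For $j\le M_i$, the two terms of $p_j$ give
$$p_j\min\{1,a/w_j\}\ge\frac12\min\left\{\frac1{M_iH_m},\frac a{2B}\right\}.$$
Multiply by $x_j$, sum over the $j\le M_i$ that would be added to $\mathcal E$, and use (4). This yields
$$\bar\xi_u\ge\frac{bh_i}2\min\left\{\frac1{M_iH_m},\frac a{2B}\right\}.\tag{8}$$

Call the step *early* if $a\le16\Gamma/(bh_i)$. Each candidate has at most $r$ searches, so there are at most $16\Gamma r\sum_{i\in I_1}1/(bh_i)$ early steps. Put $M^*=\max_{i\in I_1}M_i/(bh_i)$. By (8), every other step on $I_1$ has
$$\bar\xi_u\ge\min\left\{\frac1{2H_mM^*},\frac{4\Gamma}B\right\}.$$
By (7), there are at most $4\Gamma H_mM^*+B/2$ such steps. ∎

**Theorem 1 (Validity and cost).** Let $0<\lambda<\sigma<1$. For any problem, let $I$ be the set of candidates preceding the first one with $V_i\le\lambda\varepsilon$, or the whole list if there is no such candidate. With probability at least $1-\eta/n$, Algorithm 1 is correct and
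$$N\le CL^4\left(K_\sigma(I)+\frac1\varepsilon\right).\tag{9}$$
A bound of the same form holds for $\mathbb E[N]$.

**Proof.** Choose $g$ for which the objective in (2) is at most $2K_\sigma(I)$, and let $I_1=\{i\in I:V_i>b^2\varepsilon\}$. Apply Lemma 2 to all candidates, Lemma 3(b) to those in $I_1$, and Lemma 3(a) once. At most two of these statements are non-vacuous for any one candidate. All of them therefore hold with probability at least $1-(2n+1)\beta$. Fix such a pool.

A returned candidate has $V_i\le\varepsilon$ by Lemma 2(a). A rejected candidate has $V_i>\lambda\varepsilon$ by Lemma 2(b). Hence the output is correct, and every visited candidate outside $I_1$ has $V_i\le b^2\varepsilon$.

By Lemma 2(c), each step on such a candidate ends the run with probability $1/m$. With probability at least $1-\beta$, there are at most $A'=\lceil m\log(1/\beta)\rceil$ of these steps in total.

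Let $B=\lceil2(A+A')\rceil+1$, so that $B\ge m$. If $B>nm$, then $N<B$. Otherwise Lemma 4 applies. Outside a further event of probability $\beta$, at most $A+B/2+A'<B$ of the first $B$ steps are executed, so the run stops before step $B$.

The number of audits in the first $B$ steps is dominated by a binomial variable with mean $B/m\ge2\log(1/\beta)$. By (1), it is at most $3B/m$ with probability at least $1-\beta$. Each audit costs at most $m$ simulations, so $N\le4B$.

The exceptional events have total probability at most $(2n+4)\beta\le\eta/n$. From (3),
$$r\le CL,\qquad m\le CL/\varepsilon,\qquad H_m\le CL,\qquad\Gamma\le CL^2,\qquad M_i\le CL/V_i .$$
Thus $A\le CL^4K_\sigma(I)$ and $A'\le CL^2/\varepsilon$, which proves (9). The exceptional events add at most $nm\cdot\eta/n\le m$ to the expectation. ∎

**Remark 1.** Both kinds of correlation reduce the bound. The correlation studied in [1] places a feasible candidate early in the list, which shortens $I$. Correlation between candidates makes $K_\sigma(I)$ small. Validity depends on neither.

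### 4.1 Controller Tuning Algorithm

We now return to the specification of [1], with candidates drawn from $\mathcal P_\theta$. For $k=1,2,\dots$, run Algorithm 1 on $2^k$ fresh candidates and a fresh pool, with $\eta2^{-k}$ in place of $\eta$. Stop when a controller $\theta^*$ is returned.

**Corollary 1 (One-level guarantee).** Suppose $\alpha=\Pr_\theta(V(\theta)\le\lambda\varepsilon)>0$, where $\alpha$ need not be known. Then the procedure stops almost surely, and for an independent plant,
$$\Pr_{\psi,\theta^*}\left(J(\psi,\theta^*)\le J^*\right)\ge1-\varepsilon-\eta .$$
Suppose also that some stress density has hit rate at least $1/\kappa$ for every $\theta$ with $V(\theta)>\lambda\varepsilon$. Then the expected number of simulations is at most
$$C\kappa\left(\frac1\alpha+\frac1\varepsilon\right)\log^5\frac e{\alpha\varepsilon\eta}.$$

**Proof.** Round $k$ errs with probability at most $\eta4^{-k}$. It therefore returns $\infty$ with probability at most $e^{-\alpha2^k}+4^{-k}$. So the procedure stops almost surely and $\Pr(V(\theta^*)>\varepsilon)\le\eta$, which gives the first claim.

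Round $k$ is reached with probability at most $e^{-\alpha2^{k-1}}+4^{1-k}$. By Theorem 1 and Lemma 1(d), its expected cost once reached is at most $C\kappa\,(k+\log(e/(\varepsilon\eta)))^4(2^k+1/\varepsilon)$. Summing over $k$ gives the second claim. ∎

**Remark 2.** Every failure probability $\gamma>\operatorname{ess\,inf}V(\theta)$ is attained by suitable $\varepsilon,\eta,\lambda$. No procedure that returns a sampled candidate can go below this infimum. Ordinary sequential validation reaches the same range, so the improvement lies in the cost.

## 5 Lower Bound on the Number of Simulations

In this section, $\varepsilon\le1/2$ and $\eta\le1/20$. We begin with a standard indistinguishability argument.

**Lemma 5 (Failures must be observed).** Suppose $V_1,\dots,V_i>\varepsilon$. A valid algorithm observes a failure of $\theta_i$ with probability at least $1-2\eta$.

**Proof.** Modify $J$ so that $\theta_i$ never fails. Then $i$ is the only correct output, whereas it was incorrect before. Run both problems with the same plants and the same internal randomness. If the original run observes no failure of $\theta_i$, the runs coincide, and at least one of them errs. ∎

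**Remark 3.** On a list of infeasible candidates, a valid algorithm that uses a fresh plant for each simulation therefore has $\mathbb E[N]\ge(1-2\eta)\sum_i1/V_i$. By Lemma 1(c), $K_\sigma$ never exceeds a constant multiple of this cost.

**Lemma 6 (Cost of dispersed failures).** Let $k$ candidates satisfy $\varepsilon<V_i\le v$, and suppose that almost surely a plant defeats at most $d$ of them. Place them at the start of the list in uniformly random order. Then every valid algorithm has
$$\mathbb E[N]\ge\max\left\{\frac{k^2}{80d},\frac k{10dv}\right\}.$$

**Proof.** Call a position *exposed* once a failure has been observed there, and let $\ell=\lceil k/2\rceil$. By Lemma 5 and Markov's inequality, at least $\ell$ of the first $k$ positions become exposed, with probability at least $1-4\eta\ge4/5$. We shall use the lemma when the list contains nothing else, or one further candidate that never fails, and we take this as part of its hypothesis.

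*First bound.* Fix the plants and the internal randomness. Consider an order for which $\ell$ positions are exposed within $T$ simulations. Record:

- the times of the first $\ell$ exposures;
- for each exposure, which of the at most $d$ candidates defeated by the simulated plant occupies that position;
- the arrangement of the other $k-\ell$ candidates.

This record determines the order, because the run can be replayed up to the $\ell$th exposure. Outcomes at exposed positions are known from their occupants, and an unexposed position fails exactly at a recorded time.

There are thus at most $\binom T\ell d^\ell(k-\ell)!$ such orders. Since $k!/(k-\ell)!\ge(k/2)^\ell$, their proportion is at most $(4eTd/k^2)^\ell$. For $T=\lfloor k^2/(8ed)\rfloor$, this is at most $1/2$. Hence $\Pr(N>T)\ge3/10$, and $\mathbb E[N]\ge3k^2/(80ed)\ge k^2/(80d)$.

*Second bound.* Let $X$ be the number of plants on which a failure is observed. Exposing $\ell$ positions requires $X\ge k/(2d)$, so $\mathbb E[X]\ge2k/(5d)$.

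Fix the order and the internal randomness. Each observation concerns a single plant, so the plants remain independent given the history. Suppose a plant has shown $u\le1/(2v)$ passes and no failure. Its next simulation fails with conditional probability at most $v/(1-uv)\le2v$. The expected number of first failures of this kind is at most $2v\,\mathbb E[N]$.

Every other plant counted by $X$ has been simulated more than $1/(2v)$ times, so there are at most $2vN$ of them. Thus $\mathbb E[X]\le4v\,\mathbb E[N]$, which gives the second bound. ∎

The next lemma shows that a large stress index always comes from a family of this kind.

**Lemma 7 (Existence of dispersed failures).** Let $I\subset\{1,\dots,n\}$ be non-empty, with $V_i>\varepsilon$ on $I$. There are a set $G\subset I$ of size $k\ge1$, $\sigma$-remainders $f_i$ for $i\in G$, and a real $d>0$, such that $\sum_{i\in G}f_i\le d$ almost surely and
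$$\frac kd\left(k+\frac1v\right)\ge\frac{K_\sigma(I)}{16L^2},\qquad\text{where }v=\max_{i\in G}V_i .$$

**Proof.** See Appendix A. ∎

**Definition 3 (Variant).** A *$\sigma$-variant* of $I$ is a problem obtained as follows.

1. List a non-empty subset of $I$ in any order.
2. Replace each $F_i$ by a subset of probability at least $(1-\sigma)V_i$. Plants may carry an additional independent uniform coordinate for this purpose.
3. Append one candidate that never fails.

**Theorem 2 (Lower bound for every problem).** Let $\sigma\in[0,1)$, and let $I$ be any non-empty set of candidates with $(1-\sigma)V_i>\varepsilon$ for all $i\in I$. Under Assumption 2, every valid algorithm satisfies
$$\mathbb E[N]\ge c\left(\frac{K_\sigma(I)}{L^2}+\frac1\varepsilon\right)$$
on some $\sigma$-variant of $I$. The algorithm may be chosen with full knowledge of the original problem.

**Proof.** Take $G,f_i,d,v$ from Lemma 7. We round the remainders by systematic sampling [22]. For each plant $\psi$, lay half-open intervals of lengths $f_i(\psi)$, $i\in G$, end to end from zero. Let $U$ be the additional coordinate, uniform on $[0,1)$. Retain the failure of candidate $i$ exactly when its interval meets $U+\mathbb Z$.

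The new failure probability is $\mathbb E[f_i]\in(\varepsilon,v]$, and a plant now defeats at most $\lceil d\rceil$ candidates. Since $(1-\sigma)V_i\le\mathbb E[f_i]\le dV_i$, we have $d\ge1-\sigma$. Hence $\lceil d\rceil\le2d/(1-\sigma)$. By Lemmas 6 and 7, some order of $G$ gives a variant with $\mathbb E[N]\ge cK_\sigma(I)/L^2$.

On this variant, the appended candidate is the only correct output. Alter it so that it fails on each plant independently with probability $2\varepsilon$, which makes that output incorrect. Coupled runs on the two problems differ with probability at most $2\varepsilon\,\mathbb E[N]$. When they coincide, one of them errs. So $1-2\varepsilon\,\mathbb E[N]\le2\eta$, and $\mathbb E[N]\ge9/(20\varepsilon)$. Averaging the two lower bounds completes the proof. ∎

Theorems 1 and 2 involve the same index. To compare algorithms on one common family of problems, we must also allow for the effect of repairs on the index.

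**Corollary 2 (Local minimax cost).** Let $\tau\ge0$, $\sigma>\lambda$ and $\tau+\sigma<1$. Let $I$ be non-empty, with $(1-\tau)V_i>\varepsilon$ on $I$. Let $N^*$ be the infimum, over valid algorithms, of the worst expected cost on the $\tau$-variants of $I$. Then
$$cL^{-2}\left(K_\tau(I)+\frac1\varepsilon\right)\le N^*\le CL^4\left(K_{\tau+\sigma}(I)+\frac1\varepsilon\right).$$
Algorithm 1 attains the upper bound without knowledge of the problem or of $\tau$.

**Proof.** The lower bound is Theorem 2. A $\sigma$-remainder in a $\tau$-variant, averaged over the additional coordinate, is a $(\tau+\sigma)$-remainder in the original problem. The index of the variant is therefore at most $K_{\tau+\sigma}(I)/(1-\tau)$. Apply Theorem 1. ∎

## 6 Examples

Algorithm 1 is the same in all three examples, and is not told which one it faces. For the lower bounds we retain $\varepsilon\le1/2$ and $\eta\le1/20$.

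### 6.1 Gaussian Copulas

**Theorem 3 (Optimal exponent).** Fix $\rho\in(0,1)$. Below, $o(1)$ tends to zero with $\varepsilon$, at a rate depending only on $\rho,\lambda,\sigma$.

(a) Suppose $(J(\psi,\theta_i))_{i\le n}$ has continuous marginals and a Gaussian copula with all correlations at least $\rho$. Then Algorithm 1 satisfies
$$\mathbb E[N]\le L^4\,\varepsilon^{-(1-\rho)-o(1)}\left(n+\frac1\varepsilon\right).$$

(b) For each $n$ and each $\varepsilon<1/4$, there is such a problem on which every valid algorithm has
$$\mathbb E[N]\ge n\,\varepsilon^{-(1-\rho)+o(1)},$$
even if simulations reveal the value of $J$.

**Proof.** See Appendix B. ∎

For instance, take $n=\lceil1/\varepsilon\rceil$, all $V_i=2\varepsilon$ and $\rho=0.9$. Validation on fresh plants costs order $n^2$, while Algorithm 1 costs at most $n^{1.1+o(1)}$. If the copula model is wrong, the output is still correct with the prescribed probability.

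### 6.2 Quasi-Convexity in the Plant

**Theorem 4 (Additive cost).** Suppose $J$ depends on $\psi$ only through a feature $Z(\psi)\sim\mathcal N(0,I_q)$, $q\ge1$, which need not be known. Suppose $J$ is quasi-convex in this feature for each $\theta$. With $R=\sqrt q+\sqrt{2\log(1/(\lambda\varepsilon))}$, Algorithm 1 satisfies
$$\mathbb E[N]\le CL^4R^{q+1}\left(n+\frac1\varepsilon\right).$$

**Proof.** Let $V_i>\lambda\varepsilon$. Regard $F_i$ as a subset of $\mathbb R^q$, and put $t=\inf_{z\in F_i}\|z\|$. Gaussian concentration gives $\Pr(\|Z\|\ge R)\le\lambda\varepsilon$, so $t\le R$.

The complement of $F_i$ is convex, so each $z\in F_i$ can be weakly separated from it by a hyperplane. The open half-space beyond this hyperplane lies in $F_i$ and has probability at least $\overline\Phi(\|z\|)$. Hence
$$V_i\ge\overline\Phi(t)\ge\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(1+t)}.$$

We amplify the uncertainty, as in [10]. Let $g=R^{-q}\exp(\|Z\|^2(1-R^{-2})/2)$, the density of $\mathcal N(0,R^2I_q)$ relative to $\mathcal N(0,I_q)$. On $F_i$ we have $g\ge R^{-q}e^{(t^2-1)/2}$. Therefore
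$$h_i(g)\ge(1-\sigma)V_iR^{-q}e^{(t^2-1)/2}\ge\frac{1-\sigma}{9R^{q+1}}.$$
Apply Lemma 1(d) and Theorem 1. ∎

This covers a Lyapunov version of the robust stability problem suggested in [1]. Let $\mathsf A$ and $\mathsf B$ be affine in $q$ Gaussian parameters, let $\mathsf C$ be fixed, and let $\theta=(\mathsf K,\mathsf P)$ with $\mathsf P\succ0$. Put $\mathsf A_{\rm cl}=\mathsf A+\mathsf{BKC}$. Take $J$ to be the largest eigenvalue of $\mathsf A_{\rm cl}^\top\mathsf P+\mathsf P\mathsf A_{\rm cl}$, with $J^*<0$. Then $J$ is convex in the plant, though generally not in the controller.

### 6.3 Arbitrary Plant Distributions

The *star number* $\mathfrak s$ of $(J,J^*)$ is the supremum of those $k$ for which there are $k$ controllers and $k$ plants such that the $j$th plant defeats the $i$th controller exactly when $i=j$. This is a one-sided form of the parameter of Hanneke and Yang [23] for active learning. The minimal cover argument below follows their use of it.

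**Theorem 5 (Sum or product).** Suppose $2\le\mathfrak s\le\infty$, and put $s=\min\{\mathfrak s,n,1/\varepsilon\}$.

(a) For every $\mathcal P_\psi$ and every list of $n$ candidates, Algorithm 1 has $\mathbb E[N]\le CL^5s\,(n+1/\varepsilon)$.

(b) Under Assumption 2, every valid algorithm has $\mathbb E[N]\ge cs\,(n+1/\varepsilon)$ for some $\mathcal P_\psi$ and some list of at most $n$ candidates, with repetitions allowed.

**Proof.** (a) If $s=\min\{n,1/\varepsilon\}$, then $s(n+1/\varepsilon)\ge n/\varepsilon$, and the claim follows from Lemma 1(c) and Theorem 1.

Otherwise $s=\mathfrak s$. Split the candidates with $V_i>\lambda\varepsilon$ into at most $CL$ dyadic classes $V_i\in(v/2,v]$. Let $U_v$ be the union of the failure sets in a class. In a minimal subfamily with the same union, each set contains a plant belonging to no other. This subfamily has at most $\mathfrak s$ members, so $\Pr(U_v)\le\mathfrak sv$.

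The density proportional to $\sum_v\mathbb I_{U_v}/v$ thus has normalising constant at most $CL\mathfrak s$. Its hit rates are at least $c/(L\mathfrak s)$. Apply Lemma 1(d) and Theorem 1.

(b) Let $k_0=\min\{\mathfrak s-1,n,\lfloor1/(2\varepsilon)\rfloor\}$, so that $k_0\ge s/4$. Take $k_0+1$ controllers and plants as in the definition of $\mathfrak s$. Give probability $2\varepsilon$ to each of the first $k_0$ plants, and the remaining probability to the last. List each of the first $k_0$ controllers $d=\lfloor n/k_0\rfloor$ times. Lemma 6 applies with $k=k_0d\ge n/2$ and $v=2\varepsilon$. For some order, it gives $\mathbb E[N]\ge\max\{k_0n/160,\ k_0/(20\varepsilon)\}$. ∎

For a fixed performance function with $\mathfrak s\ge2$, the worst-case pass/fail cost is therefore a sum if $\mathfrak s$ is finite and a product if it is infinite, up to logarithmic factors.

### 6.4 Discussion

The savings established here are polynomial when $n$ and $1/\varepsilon$ are both large. The constants and logarithmic factors have not been optimised, and we do not claim a numerical saving at the five per cent risk level of the engine example in [1].

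Theorem 2 is a local minimax statement. It does not exclude an algorithm tailored to one exact list. It concerns candidates with $V_i>\varepsilon/(1-\sigma)$, whereas the set $I$ in Theorem 1 may also contain candidates nearer to feasibility. An algorithm that uses the coordinates of $\psi$ and $\theta$, or the values of $J$, may do better on structured problems. Theorem 3(b) shows that the values of $J$ do not improve the Gaussian exponent when $n\ge1/\varepsilon$.

## 7 Conclusion

Statistical dependence can reduce the cost of black-box controller tuning without entering the guarantee. A rule that credits each defeating plant with the time taken to find it achieves the cost $K_\sigma+1/\varepsilon$, up to logarithmic factors. Among pass/fail algorithms, this cost is necessary in the local minimax sense of Theorem 2.

Two questions remain. One is the correct power of the logarithm. The other is how far ranks of performance values can reduce the discovery term in (2) when $n<1/\varepsilon$.

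## Appendix A. Proof of Lemma 7

By Lemma 1(a), we work on the finite set of failure patterns $\omega$ of positive probability. A stress density corresponds to a probability vector $Q$ on this set, with $\mathbb E[gf]=\langle Q,f\rangle$. The remainders of candidate $i$ form a compact convex set $\mathcal R_i$.

We use two facts. The first is the minimax theorem [24]: infimum and supremum may be exchanged for a continuous convex–concave function on a product of convex sets, one of which is compact. The second is that for at most $n$ numbers $a_1\ge a_2\ge\dots\ge0$,
$$\max_k\,ka_k\ge\frac1{H_n}\sum_ia_i.\tag{10}$$
This follows by summing $a_i\le i^{-1}\max_kka_k$. Note that $H_n\le L$. By Lemma 1(b), at least one of $S$ and $D$ is at least $K_\sigma(I)/4$.

*Case 1: $S\ge K_\sigma(I)/4$.* For $h\ge0$ we have $1/h=\sup_{y\ge0}(2\sqrt y-yh)$. Hence
$$S=\inf_Q\ \sup_{y_i\ge0,\ u_i\in y_i\mathcal R_i}\ \sum_{i\in I}\left(2\sqrt{y_i}-\langle Q,u_i\rangle\right).$$
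The pairs $(y_i,u_i)$ range over convex cones. The objective is concave in them and affine in $Q$. Exchange the operations, and write $y_i=a_i^2$ and $u_i=a_i^2f_i$. We obtain $a_i\ge0$ and $f_i\in\mathcal R_i$ with
$$2\sum_ia_i-\Delta\ge\frac S2,\qquad\text{where }\Delta=\max_\omega\sum_ia_i^2f_i(\omega)>0 .$$
It follows that $(\sum_ia_i)^2/\Delta\ge2\sum_ia_i-\Delta\ge S/2$.

Sort the $a_i$ in decreasing order, let $k$ attain the maximum in (10), and let $G$ consist of the first $k$ candidates. Then $\sum_{i\in G}f_i\le d:=\Delta/a_k^2$, and
$$\frac{k^2}d=\frac{(ka_k)^2}\Delta\ge\frac S{2H_n^2}\ge\frac{K_\sigma(I)}{8L^2}.$$

*Case 2: $D\ge K_\sigma(I)/4$.* Let $\mathcal U$ be the convex hull of the sets $V_i\mathcal R_i$, $i\in I$. Then
$$\frac1D=\max_Q\min_{u\in\mathcal U}\langle Q,u\rangle=\min_{u\in\mathcal U}\max_\omega u(\omega).$$
So there are a probability vector $\pi$ on $I$ and remainders $f_i$ with $\sum_i\pi_iV_if_i\le1/D$.

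The values $V_i\in(\varepsilon,1]$ fall into at most $\lceil\log_2(1/\varepsilon)\rceil\le2L$ dyadic classes. One class has $\pi$-mass at least $1/(2L)$. Sort this class by decreasing $\pi_i$. By (10), some initial segment $G$ of size $k$ has $k\pi_k\ge1/(2L^2)$.

With $v=\max_{i\in G}V_i$, we have $V_i\ge v/2$ on $G$. Hence $\sum_{i\in G}f_i\le d:=2/(Dv\pi_k)$, and
$$\frac k{dv}=\frac{Dk\pi_k}2\ge\frac D{4L^2}\ge\frac{K_\sigma(I)}{16L^2}.\qquad∎$$

## Appendix B. Proof of Theorem 3

We use $\log\overline\Phi(t)=-t^2/2+O(1+|t|)$, which holds uniformly for $t$ bounded below.

*Part (a).* Let $Z_i$ be the normal score of $J(\psi,\theta_i)$. The $Z_i$ are jointly Gaussian with standard marginals. Up to null sets, $F_i=\{Z_i>t_i\}$, where $\overline\Phi(t_i)=V_i$.

Let $Z$ be the point of least $L^2$ norm in the convex hull of the $Z_i$. The correlation bound gives $\mathbb E[Z^2]\ge\rho$, and minimality gives $\mathbb E[ZZ_i]\ge\mathbb E[Z^2]$. So $W=Z/\sqrt{\mathbb E[Z^2]}$ is standard Gaussian and has correlation $\rho_i\ge\sqrt\rho$ with each $Z_i$. Put
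$$\Lambda=1+\log\frac1{\lambda\varepsilon},\qquad g=\frac1{\Lambda\max\{\overline\Phi(W),\lambda\varepsilon\}}.$$
Since $\overline\Phi(W)$ is uniform, $\mathbb E[g]=1$.

Let $V_i>\lambda\varepsilon$. If $t_i\le0$, then $V_i\ge1/2$ and $g\ge1/\Lambda$ give $h_i(g)\ge(1-\sigma)/(2\Lambda)$.

If $t_i>0$, write $W=\rho_iZ_i+\sqrt{1-\rho_i^2}\,\xi$, with $\xi$ standard Gaussian and independent of $Z_i$. Let $z_0=\Phi^{-1}((1+\sigma)/2)$. The part of $F_i$ on which $W<\sqrt\rho\,t_i-z_0$ has probability at most $V_i\Pr(\xi<-z_0)=(1-\sigma)V_i/2$. Every remainder therefore has mass at least $(1-\sigma)V_i/2$ on the rest of $F_i$. As $\overline\Phi(\sqrt\rho\,t_i-z_0)\ge V_i>\lambda\varepsilon$, we obtain
$$\frac1{h_i(g)}\le\frac{2\Lambda}{1-\sigma}\cdot\frac{\overline\Phi(\sqrt\rho\,t_i-z_0)}{\overline\Phi(t_i)}\le\Lambda\exp\left(\frac{(1-\rho)t_i^2}2+O(1+t_i)\right).$$
Since $t_i^2/2\le\log(1/(\lambda\varepsilon))$, the right side is at most $\varepsilon^{-(1-\rho)-o(1)}$. Lemma 1(d) and Theorem 1 give (a).

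*Part (b).* Let $\psi=(W,\xi_1,\dots,\xi_n)$ have independent standard Gaussian coordinates. Set
$$J(\psi,\theta_i)=Z_i=\sqrt\rho\,W+\sqrt{1-\rho}\,\xi_i,\qquad J^*=t=\overline\Phi^{-1}(2\varepsilon)>0 .$$
Let $z_1=\sqrt{2\log(4/\lambda)}$. We can write $W=\sqrt\rho\,Z_i+\sqrt{1-\rho}\,\xi$, with $\xi$ standard Gaussian and independent of $Z_i$. Both $\Pr(Z_i>t+z_1\mid Z_i>t)$ and $\Pr(\xi>z_1)$ are at most $e^{-z_1^2/2}=\lambda/4$. Hence the set
$$E_i=F_i\cap\{W\le\sqrt\rho\,t+2z_1\}$$
satisfies $\Pr(F_i\setminus E_i)\le\lambda\varepsilon$.

Changing $J(\cdot,\theta_i)$ to $J^*$ on $E_i$ makes $i$ the only correct output, and changes no other value of $J$. By the coupling in Lemma 5, a valid algorithm must simulate $\theta_i$ on a plant in $E_i$ with probability at least $1-2\eta$.

Condition on the $W$-coordinates of all plants and on all earlier observations. A new pair $(i,j)$ involves a coordinate $\xi_i$ of $\psi_j$ that has not yet been used. So $\psi_j\in E_i$ has conditional probability at most
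$$p=\overline\Phi\left(\sqrt{1-\rho}\,t-\frac{2z_1}{\sqrt{1-\rho}}\right)=\varepsilon^{1-\rho+o(1)}.$$
Summing over all simulations gives $p\,\mathbb E[N]\ge(1-2\eta)n$. ∎

## References

[1] R. Chin, C. Manzie, I. Shames, D. Nešić, and J. E. Rowe, "A sequential learning algorithm for probabilistically robust controller tuning," arXiv:2102.09738, 2021.

[2] R. Tempo, G. Calafiore, and F. Dabbene, *Randomized Algorithms for Analysis and Control of Uncertain Systems*. Springer, 2nd ed., 2013.

[3] M. Vidyasagar, "Randomized algorithms for robust controller synthesis using statistical learning theory," *Automatica*, vol. 37, no. 10, 2001.

[4] G. Calafiore and M. Campi, "The scenario approach to robust control design," *IEEE Transactions on Automatic Control*, vol. 51, no. 5, 2006.

[5] J. Luedtke and S. Ahmed, "A sample approximation approach for optimization with probabilistic constraints," *SIAM Journal on Optimization*, vol. 19, no. 2, 2008.

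[6] T. Alamo, R. Tempo, A. Luque, and D. R. Ramirez, "Randomized methods for design of uncertain systems: Sample complexity and sequential algorithms," *Automatica*, vol. 52, 2015.

[7] J. Dumouchelle, S. Yao, B. Basciftci, and T. Serra, "Optimization for one, feasibility for most: Decoupling optimization from feasibility in chance-constrained programs," arXiv:2610.19027, 2026.

[8] Y. C. Ho, R. S. Sreenivas, and P. Vakili, "Ordinal optimization of DEDS," *Discrete Event Dynamic Systems*, vol. 2, no. 1, 1992.

[9] R. Chin, J. E. Rowe, I. Shames, C. Manzie, and D. Nešić, "Ordinal optimisation and the offline multiple noisy secretary problem," arXiv:2106.01185, 2021.

[10] A. Nemirovski and A. Shapiro, "Scenario approximations of chance constraints," in *Probabilistic and Randomized Methods for Design under Uncertainty*, Springer, 2006.

[11] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam, "Reduced sample complexity in scenario-based control system design via constraint scaling," arXiv:2411.07361, 2024.

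[12] X. Chen, J. L. Aravena, and K. Zhou, "Sample reuse techniques of randomized algorithms for control under uncertainty," arXiv:0805.1660, 2008.

[13] T. Kim, S. Andradóttir, S.-H. Kim, and Y. Zhou, "Feasibility determination for subjective probability constraints," arXiv:2605.27237, 2026.

[14] A. Bhattacharjee and S. Juneja, "Selecting the safest design in rare event settings," in *Winter Simulation Conference*, 2024.

[15] J. Schaeffer, "The history heuristic and alpha-beta search enhancements in practice," *IEEE Transactions on Pattern Analysis and Machine Intelligence*, vol. 11, no. 11, 1989.

[16] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, no. 2, 1995.

[17] S. Sen and V. N. Muralidhara, "The covert set-cover problem with application to network discovery," arXiv:1202.1090, 2012.

[18] U. Feige, L. Lovász, and P. Tetali, "Approximating min sum set cover," *Algorithmica*, vol. 40, no. 4, 2004.

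[19] R. Ghuge, J. Moondra, and M. Singh, "Stochastic function certification with correlations," arXiv:2604.02611, 2026.

[20] E. Gergatsouli and C. Tzamos, "Online learning for min sum set cover and Pandora's box," arXiv:2202.04870, 2022.

[21] N. Bansal, A. Gupta, and R. Krishnaswamy, "A constant factor approximation algorithm for generalized min-sum set cover," in *ACM-SIAM Symposium on Discrete Algorithms*, 2010.

[22] W. G. Madow, "On the theory of systematic sampling, II," *Annals of Mathematical Statistics*, vol. 20, no. 3, 1949.

[23] S. Hanneke and L. Yang, "Minimax analysis of active learning," *Journal of Machine Learning Research*, vol. 16, 2015.

[24] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, no. 1, 1958.
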